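\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled,noline]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}

\newcommand{\bigo}[1]{\mathcal{O}(#1)}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\def\x{{\mathbf x}} \def\y{{\mathbf y}} \def\z{{\mathbf z}}
\def\bu{{\mathbf u}} \def\bv{{\mathbf v}} \def\ba{{\mathbf a}}
\def\bc{{\mathbf c}} \def\bd{{\mathbf d}} \def\be{{\mathbf e}}
\def\bth{{\boldsymbol\theta}}
\def\cS{\mathcal S} \def\cP{\mathcal P} \def\cQ{\mathcal Q}
\def\cU{\mathcal U} \def\cV{\mathcal V} \def\cG{\mathcal G}

\begin{document}

\title{Bregman Projection with Two Reference Functions:\\ Doubly Logarithmic Upper and Lower Bounds}
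\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bregman proximal gradient methods do not need a Lipschitz-continuous gradient, but under nonnegativity constraints each iteration contains a Bregman projection. The B2B method of Gao, Lu, Liu and Chu avoids this projection by means of a second reference function, and pays with a stepsize governed by the condition number of the first. We ask how many unconstrained steps with two reference functions it takes to compute the projection itself. For every differentiable, strictly convex and supercoercive reference function on $\reals^n$, we show that $\bigo{n\log\log\chi}$ steps with a diagonal quadratic second reference function give the \emph{exact} projection. Here the nonzero entries of the solution and of its multiplier lie in $[1/\chi,\chi]$, and no smoothness or strong convexity constant enters. For an arbitrary closed convex function, accuracy $\epsilon$ takes $\bigo{n\log\log(n/\epsilon)}$ steps, whereas cutting planes take order $n\log(1/\epsilon)$. We also prove that the double logarithm is necessary for deterministic methods. The bound $n\log\log\chi$ is optimal up to a constant when $n^2\le\ln\chi\le n^{\bigo{1}}$, and up to a factor $\log\log\log\chi$ when $n^2\le\ln\chi\le e^{\sqrt n}$. These bounds count steps. The bookkeeping between the steps of our method is not polynomial in $n$.
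\end{abstract}

\section{Introduction}
This paper is about the Bregman projection of a point $\ba\in\reals^n$ onto the nonnegative orthant,
\begin{align}
\text{minimize}\;\; \phi(\x):=D_h(\x,\ba)\quad\text{subject to}\;\;\x\ge0, \label{opt:proj}
\end{align}
where $D_h$ is the Bregman distance of a convex reference function $h$. The Bregman proximal gradient (BPG) method \cite{bbt,lfn,bstv} solves one such problem per iteration when it minimizes a relatively smooth, possibly non-convex, function over the orthant. One chooses $h$ so that unconstrained minimization is easy. Problem \eqref{opt:proj} need not be easy: for quadratic $h$ it is already nonnegative least squares.

Gao, Lu, Liu and Chu \cite{gao} single out this projection as a main drawback of block BPG. Their B2B method takes an unconstrained step in the geometry of $h$ on a subset of the coordinates, and then projects in a second, Euclidean geometry, as in two-metric projection \cite{gafni}. The result is in general not the Bregman projection. Their constant stepsize is proportional to $m/M$, where $m$ and $M$ are the strong convexity and smoothness constants of $h$, so the constants that relative smoothness was meant to remove come back. This leaves a basic question. \emph{How many unconstrained steps, taken with $h$ and a simple second reference function, is one Bregman projection worth?}

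For general $h$ we know of two kinds of answers. Cutting plane methods use $\bigo{n\log(1/\epsilon)}$ gradients, which is optimal for gradient queries \cite{levin,ny}. Active-set methods minimize over coordinate subspaces and are exact, and a randomized one needs $e^{\bigo{\sqrt n}}$ minimizations \cite{gartner}. The signs seen by an active-set method form a unique sink orientation of the cube \cite{gs}. For abstract orientations, Schurr and Szab\'o proved a nearly quadratic lower bound \cite{ss}, which has recently become superpolynomial \cite{auso}. These lower bounds do not apply to a method that sees the numerical solutions or regularizes its subproblems. Newton's method depends doubly logarithmically on the accuracy, but only locally and under smoothness assumptions.

We show that the answer is essentially $n\log\log\chi$, where $\chi$ is the numerical range of the solution. Our method searches only for the binary exponents of the entries of the solution. Unconstrained minimization supplies all the remaining digits.

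Two lines of earlier work are closest to this method. Chen, Li and Yannakakis \cite{cly} find fixed points of max-norm contractions by keeping a finite set of candidates and choosing a balanced query with Brouwer's theorem, and we follow this plan. The strongly polynomial algorithm for linear programming due to OpenAI, as described and improved by Li, Tang and Fang \cite{ltf}, searches over the logarithms of diagonal scalings with weighted hypotheses. It runs in polynomial time, but it works with the minors of an explicit matrix and its polynomial has high degree. Our setting is a black-box convex function, and we determine the number of steps. The results are as follows.

\noindent{\bf Exact projection}: one step can always be chosen to refute a ninth of the candidate exponent patterns, in any dimension. Hence $\bigo{n\log\log\chi}$ steps solve \eqref{opt:proj} exactly (Theorem~\ref{thm:exact}).

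\noindent{\bf No regularity}: for any closed convex function with a solution pair of norm at most $R$, accuracy $\epsilon$ is reached in $\bigo{n\log\log(nR/\epsilon)}$ steps (Theorem~\ref{thm:approx}).

\noindent{\bf Lower bound}: deterministic methods need $\Omega(n\log\log\chi)$ steps when $n^2\le\ln\chi\le n^{\bigo1}$, and nearly as many for doubly exponential $\chi$ (Theorem~\ref{thm:lower}). Since $n$ gradients determine a quadratic $\phi$, general reference functions are strictly harder than quadratic ones.

\noindent{\bf Role of the second reference function}: if it is restricted to multiples of $\norm{\cdot}^2$, then $\Omega(\log\chi)$ steps are needed already in the plane (Theorem~\ref{thm:iso}).

\section{Preliminaries}

\subsection{Notation}
Vectors are bold, $\norm{\cdot}$ is the Euclidean norm, and $\be_i$ is the $i$-th unit vector. Inequalities and minima of vectors are componentwise. A \emph{pair} is a point $\z=(\x,\y)\in\reals^n\times\reals^n$. It is \emph{complementary} if $\min\{\x,\y\}=0$, that is, if $\x,\y\ge0$ and $\inn{\x}{\y}=0$. The Bregman distance is $D_h(\x,\ba)=h(\x)-h(\ba)-\inn{\nabla h(\ba)}{\x-\ba}$.

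\subsection{Bregman Projection}
\begin{assump}\label{as:h}
The function $h:\reals^n\to\reals$ is differentiable and strictly convex, and $h(\x)/\norm{\x}\to\infty$ as $\norm{\x}\to\infty$.
\end{assump}
A \emph{solution pair} of a convex function $\phi$ is a complementary pair $\z^*=(\x^*,\y^*)$ with $\y^*\in\partial\phi(\x^*)$. Under Assumption~\ref{as:h}, Problem \eqref{opt:proj} has exactly one, consisting of the projection and its Lagrange multiplier. For $\chi\ge16$, we say that the problem has \emph{range} $\chi$ if all nonzero entries of $\z^*$ lie in $[1/\chi,\chi]$. Every instance has some finite range. Degenerate coordinates, with $x_i^*=y_i^*=0$, are allowed.

\subsection{Two-Reference Steps}
\begin{define}
A query is a pair $(\bth,\bc)\in[0,1]^n\times\reals^n$. Its lines are
\begin{align}
\theta_ix_i+(1-\theta_i)y_i=c_i,\qquad i=1,\dots,n. \label{eq:lines}
\end{align}
The step for this query returns the pair $(\x,\y)$ on these lines with $\y=\nabla\phi(\x)$, together with $\phi(\x)$.
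\end{define}
A step freezes $x_i=c_i$ whenever $\theta_i=1$, and minimizes
\[
\phi(\x)+\sum_{i:\,\theta_i<1}\frac{\theta_ix_i^2/2-c_ix_i}{1-\theta_i}
\]
over the other coordinates without constraints. Under Assumption~\ref{as:h} it exists and is unique. We call the query \emph{regular} if all $\theta_i\in(0,1)$. Its lines can then be written as $y_i=w_i(d_i-x_i)$ with $w_i>0$, and the step is
\begin{align}
\x=\arg\min_{\bu}\;\phi(\bu)+D_g(\bu,\bd),\qquad g(\bu)=\tfrac12\sum\nolimits_iw_iu_i^2. \label{eq:regular}
\end{align}
Thus $g$ is the second reference function. A regular step is defined for every proper closed convex $\phi$, with $\y\in\partial\phi(\x)$.

The choice $\bth=\mathbf1$ evaluates a gradient, and $\bth=0$ evaluates the mirror map $\nabla h^*$. Queries with $\bth\in\{0,1\}^n$ give the search direction of B2B and the subproblems of active-set methods. We call a query \emph{isotropic} if all $\theta_i$ are equal. This includes the proximal steps used in splitting methods. Computations that do not involve $\phi$, such as Euclidean projection, are not charged.

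The following consequence of Moreau's theory lets us pass between smooth and nonsmooth functions.
\begin{lemma}\label{lem:smooth}
Let $\psi$ be proper, closed and convex, let $0<\sigma<1$, and put
\[
\psi^\sigma(\hat\x)=\tfrac\sigma2\norm{\hat\x}^2+(1-\sigma^2)\min_\x\big\{\psi(\x)+\tfrac1{2\sigma}\norm{\x-\hat\x}^2\big\},\qquad S_\sigma(\x,\y)=(\x+\sigma\y,\;\y+\sigma\x).
\]
\begin{itemize}
\item[(i)] $\psi^\sigma$ is $\sigma$-strongly convex and $(1/\sigma)$-smooth. The graph of $\nabla\psi^\sigma$ is the image under $S_\sigma$ of the graph of $\partial\psi$.
\item[(ii)] Any step on $\psi^\sigma$ can be computed from one regular step on $\psi$. The new query does not depend on $\psi$, and it is isotropic if the given one is.
\end{itemize}
\end{lemma}

\section{Exponent Search with Two Reference Functions}

\subsection{A Balanced Query}
A \emph{candidate} is a pair $(\bu,\bv)\ge0$. Its \emph{box} consists of the pairs $(\bu',\bv')$ with $\bu\le\bu'\le2\bu$ and $\bv\le\bv'\le2\bv$. The \emph{pattern} of a complementary pair is the candidate obtained by rounding each nonzero entry down to a power of two. Every complementary pair lies in the box of its pattern.

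\begin{define}
A pair $(\x,\y)$ refutes a candidate if
\begin{align}
\inn{\bu'}{\y}+\inn{\x}{\bv'}\ge\inn{\x}{\y}\quad\text{for all }(\bu',\bv')\text{ in its box.} \label{eq:refute}
\end{align}
\end{define}
For complementary $(\bu',\bv')$, the inequality in \eqref{eq:refute} reads $\inn{\x-\bu'}{\y-\bv'}\le0$. Since $\nabla\phi$ is strictly monotone, a step that does not return $\z^*$ never refutes the pattern of $\z^*$. The next lemma shows that a well-chosen step refutes many other candidates, whatever $\phi$ is.

\begin{lemma}\label{lem:ninth}
For every finitely supported probability distribution $\mu$ on candidates, there is a query such that every pair on its lines refutes a set of candidates of probability at least $1/9$.
\end{lemma}

When the candidates are strictly positive, the query is built from a solution $(\bar\x,\bar\y)$ of
\begin{align}
(\bar\x,\bar\y)=\frac{\E_\mu[(\bu,\bv)/N]}{\E_\mu[1/N]},\qquad N=1+\frac{\inn{\bu}{\bar\y}+\inn{\bar\x}{\bv}}{\inn{\bar\x}{\bar\y}}. \label{eq:center}
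\end{align}
Its lines are
\begin{align}
x_i/\bar x_i+y_i/\bar y_i=2,\qquad i=1,\dots,n. \label{eq:tangent}
\end{align}
They are tangent to the hyperbolas $x_iy_i=\bar x_i\bar y_i$, as in primal-dual interior point methods \cite{kmy}. The division by $N$ resembles Tyler's self-normalized estimator \cite{tyler}. It keeps the second moments bounded although the candidates differ by many orders of magnitude.

\subsection{Exact Projection}
Algorithm~\ref{alg} applies Lemma~\ref{lem:ninth} repeatedly. For an integer $B\ge1$, let $\cS_B$ be the set of complementary pairs whose nonzero entries lie in $\{2^{-B},2^{-B+1},\dots,2^B\}$. Then $|\cS_B|=(4B+3)^n$.

\begin{algorithm}[h]
\caption{Exponent search.}\label{alg}
Choose a distribution $\mu$ on candidates with finite support $\cS$.\\
\Repeat{$\cS$ is empty}{
Take the query of Lemma~\ref{lem:ninth} for $\mu$ conditioned on $\cS$\\
Perform the step and obtain $(\x,\y)$\\
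If $\min\{\x,\y\}=0$, return $\x$\\
Remove from $\cS$ the candidates refuted by $(\x,\y)$
}
\end{algorithm}

\begin{theorem}[Exact projection]\label{thm:exact}
Let Assumption~\ref{as:h} hold, let \eqref{opt:proj} have range $\chi$, and put $B=\lceil\log_2\chi\rceil$.
\begin{itemize}
\item[(i)] If $\mu$ gives probability $\mu^*>0$ to the pattern of $\z^*$, then Algorithm~\ref{alg} returns $\x^*$ within $1+8.5\ln(1/\mu^*)$ steps.
\item[(ii)] With $\mu$ uniform on $\cS_B$, it takes at most $1+8.5\,n\ln(4B+3)$ steps. If $\chi$ is not known, $\bigo{n\log\log\chi}$ steps still suffice.
\item[(iii)] Given a guess in $\cS_B$, there is a choice of $\mu$ for which it takes at most $10+8.5\,j\ln((n+1)(4B+3))$ steps. Here $j$ is the unknown number of coordinates at which the guess differs from the pattern of $\z^*$.
\end{itemize}
\end{theorem}

\subsection{Arbitrary Convex Functions}
If an approximate solution is enough, then neither Assumption~\ref{as:h} nor a lower bound on the nonzero entries is needed.

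\begin{theorem}[Approximate solution]\label{thm:approx}
Let $\phi$ be a proper closed convex function on $\reals^n$ that has a solution pair of norm at most $R$, and let $0<\epsilon\le R$. Put $B=\lceil\log_2(20\sqrt n\,R^2/\epsilon^2)\rceil$. Then at most $1+8.5\,n\ln(4B+3)$ regular steps suffice to find a pair with
\[
\y\in\partial\phi(\x),\qquad\norm{\min\{\x,\y\}}\le\epsilon .
\]
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(i)] Theorem~\ref{thm:approx} covers $r$ linear inequalities $\mathbf A\x\ge\mathbf b$ when $\mathbf A$ has full column rank. Apply it to the function on $\reals^r$ that equals $\phi(\x)$ at $\mathbf A\x-\mathbf b$ and $+\infty$ elsewhere. A step then minimizes $\phi$ plus one weighted quadratic penalty per constraint. For a box, this penalty is again diagonal.
\item[(ii)] Like the classical bound for the center of gravity method \cite{levin}, these theorems bound only the number of accesses to $\phi$. The set $\cS$ has exponential size, and we do not claim that the queries can be found efficiently.
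\end{itemize}
\end{remark}

\section{Lower Bounds}

\subsection{Main Statements}
A \emph{deterministic method} receives $\ba$, chooses each query as an arbitrary function of the earlier answers, and finally gives an output. Let $\mathcal H(n,\chi)$ be the class of problems \eqref{opt:proj} of range $\chi$ in which $h$ is $(1/\chi)$-strongly convex and $\chi$-smooth. Let $T(n,\chi)$ be the least worst-case number of steps with which a deterministic method finds a point within distance $1/\chi$ of $\x^*$ on this class.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\Lambda=\ln\ln\chi$ satisfies $2\ln n\le\Lambda\le\sqrt n$, then
\[
T(n,\chi)\ge c\,n\max\{\ln n,\;\Lambda/\ln\Lambda\}.
\]
The same lower bound holds for finding the support of $\x^*$.
\end{theorem}

Together with Theorem~\ref{thm:exact}, this gives, for every fixed $C\ge2$,
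\begin{align}
T(n,\chi)=\Theta(n\log\log\chi)\qquad\text{whenever }n^2\le\ln\chi\le n^C. \label{eq:tight}
\end{align}
In the rest of the range the two bounds differ by a factor $\bigo{\log\log\log\chi}$. Some upper limit on $\chi$ is unavoidable, because $2^n$ steps try every face of the orthant. Taking $\Lambda=\sqrt n$ shows that a deterministic bound depending on $n$ alone is at least of order $n^{3/2}/\log n$.

The next result shows that unequal weights are the source of the speed-up.

\begin{theorem}[Isotropic steps]\label{thm:iso}
Let $n\ge2$. A deterministic method that uses only isotropic queries needs at least $\lfloor\log_{16}(\chi/20)\rfloor$ steps to find a point within distance $1/\chi$ of $\x^*$ on $\mathcal H(n,\chi)$.
\end{theorem}

\subsection{Transcripts and Clearance}
Both proofs answer the queries first and choose the function afterwards. By Lemma~\ref{lem:smooth}, it is enough to answer regular queries for a nonsmooth function.

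\begin{define}
A record is a tuple $(\x,\y,p,q)$ with $p+q=\inn{\x}{\y}$. A transcript is a finite set of records in which any two satisfy $p+q'\ge\inn{\x}{\y'}$. Let $\inn{\x^0}{\y^0}=0$. The transcript has clearance $\rho$ at $(\x^0,\y^0)$ if each of its records satisfies
\begin{align}
p\ge\inn{\x}{\y^0}+\rho\norm{\x-\x^0}+\rho^2,\qquad q\ge\inn{\x^0}{\y}+\rho\norm{\y-\y^0}+\rho^2. \label{eq:clear}
\end{align}
\end{define}
A convex function $\psi$ \emph{agrees} with a record if $\psi(\x)=p$ and $\y\in\partial\psi(\x)$. Clearance means that the transcript leaves the function undetermined near $(\x^0,\y^0)$.

\begin{lemma}\label{lem:complete}
Let a transcript have clearance $\rho\le1$ at $\z^0$, and let $0<\sigma\le\rho/20$. If $\norm{\hat\z-\z^0}\le\rho/2$ and $\norm{\hat\z}\le5$, then some convex $\psi:\reals^n\to\reals$ agrees with every record and satisfies $\nabla\psi^\sigma(\hat\x)=\hat\y$.
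\end{lemma}

Answers are produced by the following variant of Minty's extension argument \cite{minty}. Its point is that the data in $\cP$ and $\cQ$ may contradict each other, provided the contradictions stay far from the lines of the query.

\begin{lemma}\label{lem:extend}
Let $\cP,\cQ\subset\reals^n\times\reals$ be nonempty, compact and convex, and consider the regular query $y_i=w_i(d_i-x_i)$. Suppose that all $(\bar\bu,\bar p)\in\cP$ and $(\bar\bv,\bar q)\in\cQ$ satisfy
\begin{align}
\bar p+\bar q-\inn{\bar\bu}{\bar\bv}+\sum_i\frac{w_i}{4}\Big(\bar u_i+\frac{\bar v_i}{w_i}-d_i\Big)^2\ge0. \label{eq:extend}
\end{align}
Then there is a record on the lines of the query such that $p+\bar q\ge\inn{\x}{\bar\bv}$ on $\cQ$ and $\bar p+q\ge\inn{\bar\bu}{\y}$ on $\cP$.
\end{lemma}

\subsection{One Phase of the Adversary}
The adversary works in phases. It answers $\ell$ queries, and then makes all the answers useless by fixing only $\bigo{\log\ell}$ coordinates of the solution. This scheme is due to Schurr and Szab\'o \cite{ss}, who used it for abstract orientations. Here it must hold against real-valued answers and arbitrary weights. For this purpose every coordinate gets a hidden scale, and each query shrinks the interval containing the logarithm of that scale by a constant factor. This is where the double logarithm comes from.

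\begin{lemma}\label{lem:phase}
Let $n$ be sufficiently large, and let the integers $\ell,k$ satisfy either
\[
\text{(a)}\;\;1\le\ell\le\tfrac14\sqrt n,\;\;k=\lceil4\ln(2\ell)\rceil,\qquad\text{or}\qquad\text{(b)}\;\;1\le\ell\le\tfrac14\ln n,\;\;k=1.
\]
Put $K_0=n^{11^\ell}$. Let a transcript have clearance $\rho$ at a complementary pair $\z^0$, where $x_i^0=y_i^0=0$ for all $i$ in a set $F$ with $|F|\ge n/2$. Then any $\ell$ adaptively chosen regular queries can be answered so that the enlarged transcript has clearance $\rho K_0^{-5}$ at a new complementary pair. This pair is obtained from $\z^0$ by giving at most $2k$ entries, at coordinates in $F$, values in $[\rho K_0^{-4},\rho K_0^{-2}]$.
\end{lemma}

\section{Application to Block Bregman Proximal Gradient}
We return to the setting of \cite{gao}. Let $f$ be differentiable, possibly non-convex, and at least $f^*$ on the orthant. Split $\x\in\reals^n$ into $s$ blocks, and let $f_b$ denote $f$ as a function of block $b$ alone. Suppose that $Lh_b-f_b$ is convex on the orthant of that block, where $h_b$ satisfies Assumption~\ref{as:h} and may depend on the other blocks. Define
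\begin{align}
\cG_b(\x)=-\min_{\bu\ge0}\big\{\inn{\nabla_bf(\x)}{\bu-\x_b}+LD_{h_b}(\bu,\x_b)\big\},\qquad\cG=\sum\nolimits_b\cG_b. \label{eq:gap}
\end{align}
On the orthant, $\cG$ is nonnegative and vanishes exactly at the critical points. Randomized block BPG picks $b$ uniformly and replaces $\x_b$ by the minimizer in \eqref{eq:gap}, which is a Bregman projection.

\begin{corollary}\label{cor}
Consider $T$ iterations of randomized block BPG from $\x^0\ge0$. Suppose that every projection has range $\chi$, and put $B=\lceil\log_2\chi\rceil$.
\begin{itemize}
\item[(i)] $\min_{t<T}\E\,\cG(\x^t)\le s(f(\x^0)-f^*)/T$.
\item[(ii)] The iterations can be performed exactly with at most $11T+8.5\,J\ln((n+1)(4B+3))$ steps. Here $J$ is the total number of coordinates at which the solution pattern differs from that of the previous visit to the same block, starting from the zero pattern.
\end{itemize}
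\end{corollary}
Part (i) is the standard rate. Part (ii) says that it is attained with a constant number of unconstrained steps per iteration, plus a logarithmic charge whenever an entry changes its binary exponent or moves to or from zero. The ratio $M/m$ appears in neither part.

\section{Concluding Remarks}
A Bregman projection onto the orthant can be computed exactly with $\bigo{n\log\log\chi}$ unconstrained steps, if the second reference function is diagonal and is changed from step to step. For deterministic methods this is optimal in the range \eqref{eq:tight}, and nearly optimal up to doubly exponential $\chi$. We have not proved a lower bound for randomized methods, and we have not made the choice of queries efficient. It also remains open whether a number of steps polynomial in $n$ and independent of $\chi$ suffices.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:smooth}}
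The minimum in the definition of $\psi^\sigma$ is the Moreau envelope of $\psi$, which is convex and $(1/\sigma)$-smooth. Every $\hat\x$ is uniquely $\x+\sigma\y$ with $\y\in\partial\psi(\x)$, and there the envelope has value $\psi(\x)+\frac\sigma2\norm{\y}^2$ and gradient $\y$ \cite{moreau}. Hence $\nabla\psi^\sigma(\hat\x)=\sigma\hat\x+(1-\sigma^2)\y=\y+\sigma\x$. The smoothness constant is $\sigma+(1-\sigma^2)/\sigma=1/\sigma$. This proves (i).

The pair $S_\sigma(\x,\y)$ lies on the lines \eqref{eq:lines} if and only if
\[
(\theta_i+\sigma(1-\theta_i))\,x_i+(1-\theta_i+\sigma\theta_i)\,y_i=c_i\quad\text{for all }i.
\]
Both coefficients are positive and their sum is $1+\sigma$. Dividing by $1+\sigma$ gives the query in (ii). \qed

\subsection{Proof of Lemma~\ref{lem:ninth}}
Suppose first that all candidates in the support of $\mu$ are strictly positive. The right side of the first equation in \eqref{eq:center} is a continuous map from their convex hull to itself, so Brouwer's theorem gives a solution $(\bar\x,\bar\y)$. Put
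\[
\pi_i=\frac{\bar x_i\bar y_i}{\inn{\bar\x}{\bar\y}},\qquad\xi_i=\frac{u_i}{\bar x_i},\qquad\eta_i=\frac{v_i}{\bar y_i}.
\]
Then $\sum_i\pi_i=1$ and $N=1+\sum_i\pi_i(\xi_i+\eta_i)$. By \eqref{eq:center}, $\E[\xi_i/N]=\E[\eta_i/N]=\E[1/N]$ for all $i$. Since $\E[N/N]=1$, we get
\begin{align}
\E[\xi_i/N]=\E[\eta_i/N]=\E[1/N]=1/3. \label{eq:third}
\end{align}

A pair on the lines \eqref{eq:tangent} has the form $x_i=\bar x_i(1+t_i)$, $y_i=\bar y_i(1-t_i)$. Let $V=\sum_i\pi_it_i^2$, so that $\inn{\x}{\y}=(1-V)\inn{\bar\x}{\bar\y}$. Write $\omega(r)=\min\{r,2r\}$. The minimum of $\inn{\bu'}{\y}+\inn{\x}{\bv'}-\inn{\x}{\y}$ over the box of $(\bu,\bv)$ equals $\inn{\bar\x}{\bar\y}Z$, where
\[
Z=\sum_i\pi_i\big[\xi_i\,\omega(1-t_i)+\eta_i\,\omega(1+t_i)\big]+V-1.
\]
We have $\omega(1-t)+\omega(1+t)=2-\max\{|t|-1,0\}\ge2-t^2/4$. So \eqref{eq:third} gives
\[
\E[Z/N]\ge\tfrac13\big(1+\tfrac34V\big).
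\]
The numbers $\pi_i\xi_i/N$, $\pi_i\eta_i/N$ and $1/N$ are nonnegative and sum to one. Thus $\max\{Z/N,0\}$ is at most the corresponding convex combination of $|1-t_i|$, $|1+t_i|$ and $|V-1|$. By Jensen's inequality and \eqref{eq:third},
\[
\E\big[\max\{Z/N,0\}^2\big]\le\tfrac13\big[2+2V+(V-1)^2\big]=1+\tfrac13V^2\le\big(1+\tfrac34V\big)^2.
\]
The Cauchy--Schwarz inequality gives $(\E[Z/N])^2\le\Pr[Z>0]\cdot\E[\max\{Z/N,0\}^2]$. Hence $\Pr[Z>0]\ge1/9$.

For general $\mu$, add $\kappa>0$ to every entry of every candidate. The query just constructed is
\[
\theta_i^\kappa=\frac{\bar y_i}{\bar x_i+\bar y_i},\qquad c_i^\kappa=\frac{2\bar x_i\bar y_i}{\bar x_i+\bar y_i}.
\]
It stays bounded as $\kappa\to0$, so it converges along a sequence to a query $(\bth,\bc)$. Let $(\x,\y)$ lie on the lines of this query. Adding $c_i^\kappa-\theta_i^\kappa x_i-(1-\theta_i^\kappa)y_i$ to both $x_i$ and $y_i$ gives pairs on the lines of $(\bth^\kappa,\bc^\kappa)$ that converge to $(\x,\y)$. Each of them refutes the shifted versions of a set of candidates of probability at least $1/9$. The support is finite, so one such set occurs infinitely often. The minimum over a box is continuous in the pair and the candidate, so $(\x,\y)$ refutes every member of this set. \qed

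\subsection{Proof of Theorem~\ref{thm:exact}}
(i) A step that passes the stopping test has returned the solution pair. A step that fails it has $\x\ne\x^*$, so $\inn{\x-\x^*}{\y-\y^*}>0$ and the pattern of $\z^*$ stays in $\cS$. After $T$ failed steps, Lemma~\ref{lem:ninth} gives $\mu^*\le\mu(\cS)\le(8/9)^T$. Since $1/\ln(9/8)<8.5$, the claim follows.

(ii) The pattern of $\z^*$ lies in $\cS_B$, so $\mu^*=(4B+3)^{-n}$. If $\chi$ is unknown, run the algorithm with $B=2,4,16,\dots$, squaring $B$ whenever $\cS$ becomes empty. Each run ends within $1+8.5\,n\ln(4B+3)=\bigo{n\ln B}$ steps. The value $\ln B$ doubles from run to run, and the last run has $B\le(\log_2\chi)^2$.

(iii) Draw the coordinates independently. With probability $n/(n+1)$ copy the guess, and otherwise pick one of the $4B+3$ possible values uniformly. Then $\mu^*\ge e^{-1}((n+1)(4B+3))^{-j}$, and (i) applies. \qed

\subsection{Proof of Theorem~\ref{thm:approx}}
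Replacing $\phi$ by $\phi(R\,\cdot)/R^2$ and $\epsilon$ by $\epsilon/R$, we may assume $R=1$. Put $\sigma=\epsilon/4$. Let $\z^*$ be the given solution pair of $\phi$, and let $\hat\z^\circ=S_\sigma\z^\circ$ be the solution pair of $\phi^\sigma$. Then $\z^\circ$ lies in the graph of $\partial\phi$. With $\kappa=1-\sigma^2$, we have $\kappa\z^\circ=(\hat\x^\circ-\sigma\hat\y^\circ,\hat\y^\circ-\sigma\hat\x^\circ)$. Monotonicity and complementarity give
\[
0\le\kappa^2\inn{\x^\circ-\x^*}{\y^\circ-\y^*}=-\sigma\norm{\hat\z^\circ}^2+\kappa\sigma\inn{\hat\z^\circ}{\z^*}-\kappa\big(\inn{\hat\x^\circ}{\y^*}+\inn{\x^*}{\hat\y^\circ}\big).
\]
The last bracket is nonnegative, so $\norm{\hat\z^\circ}\le1$. Also $\norm{\z^\circ-\hat\z^\circ}=\sigma\norm{\z^\circ}\le\sigma/(1-\sigma)\le\epsilon/2$.

Obtain $\tilde\z$ from $\hat\z^\circ$ by setting to zero all entries below $\epsilon^2/(20\sqrt n)$. Both $\tilde\z$ and $\hat\z^\circ-\tilde\z$ are complementary, $\norm{\hat\z^\circ-\tilde\z}\le\epsilon^2/20$, and the pattern of $\tilde\z$ lies in $\cS_B$.

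Run Algorithm~\ref{alg} on $\phi^\sigma$ with $\mu$ uniform on $\cS_B$. By Lemma~\ref{lem:smooth}, each answer is $\hat\z=S_\sigma\z$, where $\z$ comes from a regular step on $\phi$. Replace the stopping test by $\norm{\min\{\x,\y\}}\le\epsilon$.

The map $\z\mapsto\min\{\x,\y\}$ is $1$-Lipschitz and vanishes at $\hat\z^\circ$. So a failed test implies $r:=\norm{\z-\z^\circ}>\epsilon/2$. Moreover,
\[
\inn{\hat\x-\hat\x^\circ}{\hat\y-\hat\y^\circ}=(1+\sigma^2)\inn{\x-\x^\circ}{\y-\y^\circ}+\sigma r^2\ge\sigma r^2,
\]
and $\norm{\hat\z-\hat\z^\circ}\le2r$. Therefore
\[
\inn{\hat\x-\tilde\x}{\hat\y-\tilde\y}\ge\sigma r^2-2r\epsilon^2/20\ge r(\epsilon^2/8-\epsilon^2/10)>0.
\]
The pattern of $\tilde\z$ is thus never refuted, and the count in Theorem~\ref{thm:exact} applies. \qed

\subsection{Proof of Lemma~\ref{lem:complete}}
We first note a normalization, which the later proofs also use. Let $\inn{\x^0}{\y^0}=0$ and $\alpha>0$, and consider
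\begin{align}
(\x,\y,p,q)\mapsto\big(\alpha(\x-\x^0),\;\alpha(\y-\y^0),\;\alpha^2(p-\inn{\x}{\y^0}),\;\alpha^2(q-\inn{\x^0}{\y})\big). \label{eq:normalize}
\end{align}
This is a bijection of records, and it multiplies $p+q'-\inn{\x}{\y'}$ by $\alpha^2$. So it preserves transcripts. It maps the lines of a regular query to lines with the same weights $w_i$. If $\inn{\x^0}{\bv}=\inn{\bu}{\y^0}=\inn{\bu}{\bv}=0$, then clearance $\rho$ at $(\x^0+\bu,\y^0+\bv)$ corresponds to clearance $\alpha\rho$ at $(\alpha\bu,\alpha\bv)$.

Now let $\z=S_\sigma^{-1}\hat\z$. Then $\norm{\z-\hat\z}=\sigma\norm{\z}\le5\sigma/(1-\sigma)\le\rho/2$, so $(\bu,\bv):=\z-\z^0$ has norm at most $\rho$. Apply \eqref{eq:normalize} with $\alpha=1$ and add the record $(\bu,\bv,\frac12\inn{\bu}{\bv},\frac12\inn{\bu}{\bv})$. By \eqref{eq:clear}, every other record satisfies
\[
p+\tfrac12\inn{\bu}{\bv}\ge\rho\norm{\x}\ge\inn{\x}{\bv},\qquad q+\tfrac12\inn{\bu}{\bv}\ge\rho\norm{\y}\ge\inn{\bu}{\y}.
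\]
So the enlarged set is a transcript. Undo the normalization, and let $\psi$ be the maximum of the functions $\inn{\cdot}{\y}-q$ over all records. At the point $\x$ of a record, the maximum is attained by that record and equals $p$. Hence $\psi$ agrees with every record, including the one at $\z$. Lemma~\ref{lem:smooth} gives $\nabla\psi^\sigma(\hat\x)=\hat\y$. \qed

\subsection{Proof of Lemma~\ref{lem:extend}}
With $y_i=w_i(d_i-x_i)$, consider
\[
G=\inn{\x}{\y}-\inn{\bar\bu}{\y}-\inn{\x}{\bar\bv}+\bar p+\bar q=\bar p+\bar q-\inn{\bar\bu}{\bar\bv}+\inn{\x-\bar\bu}{\y-\bar\bv}.
\]
It is strongly concave in $\x$ and affine on the compact convex set $\cP\times\cQ$. Maximizing coordinate by coordinate shows that $\max_\x G$ is the left side of \eqref{eq:extend}. By the minimax theorem \cite{sion}, $\sup_\x\min_{\cP\times\cQ}G\ge0$, and strong concavity gives a maximizer $\x$. Put $p=\max_\cQ(\inn{\x}{\bar\bv}-\bar q)$ and $q=\inn{\x}{\y}-p$. The first required inequality holds by the choice of $p$. The second is the statement $\min_{\cP\times\cQ}G\ge0$. \qed

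\subsection{Proof of Lemma~\ref{lem:phase}}
By \eqref{eq:normalize}, we may assume that $\z^0=0$ and that the clearance is $K_0^3$. Records present at the start are called \emph{old}, and later ones \emph{new}. For $0\le t\le\ell$ put
\[
K_t=n^{11^{\ell-t}},\qquad\gamma_t=\ell+1-t,\qquad\varrho=K_0^{-2}.
\]

\emph{The invariant.} After $t$ queries we will have scales $\zeta_i^t>0$, starting from $\zeta_i^0=1$, and subsets $E_1,\dots,E_t$ and $J_1,\dots,J_t$ of $F$. The intervals $I_i^t=[\zeta_i^t/K_t,\;\zeta_i^tK_t]$ will decrease with $t$. In particular they all lie in $[1/K_0,K_0]$.

Put $F_t=F\setminus(J_1\cup\dots\cup J_t)$. Let $\cU_t$ be the set of vectors $\bu\in\reals^n$ whose support lies in $F_t$ and meets each of $E_1,\dots,E_t$, and whose nonzero entries satisfy $u_i\in I_i^t$. Define $\cV_t$ in the same way, with $1/v_i\in I_i^t$. These sets are compact and decrease with $t$. We maintain that every record satisfies
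\begin{align}
p\ge\inn{\x}{\bv}+\varrho\norm{\x}+\gamma_t,\qquad q\ge\inn{\bu}{\y}+\varrho\norm{\y}+\gamma_t\qquad(\bu\in\cU_t,\;\bv\in\cV_t). \label{eq:inv}
\end{align}
Since $\norm{\bu},\norm{\bv}\le\sqrt nK_0$, the old records satisfy at all times the stronger bounds
\begin{align}
p\ge\inn{\x}{\bv}+(\varrho+\tfrac12K_0^3)\norm{\x}+\gamma_0,\qquad q\ge\inn{\bu}{\y}+(\varrho+\tfrac12K_0^3)\norm{\y}+\gamma_0. \label{eq:old}
\end{align}
Let the $t$-th query be $y_i=w_i(d_i-x_i)$, and write $K=K_t$. Then $K\ge n$ and $K^{11}=K_{t-1}\le K_0$.

\emph{Step 1: moving the scales.} Call $i$ \emph{steep} if $w_i(\zeta_i^{t-1})^2\ge1$, and put $\zeta_i^t=\zeta_i^{t-1}K^{10}$. Otherwise call $i$ \emph{flat}, and put $\zeta_i^t=\zeta_i^{t-1}K^{-10}$. In both cases $I_i^t\subseteq I_i^{t-1}$.

In case (a), let $E_t$ be the larger of the steep part and the flat part of $F$. In case (b), let it be the larger of the two parts of $E_{t-1}$, where $E_0=F$. Thus $|E_t|\ge n/4$ in case (a) and $|E_t|\ge n2^{-\ell-1}$ in case (b). For large $n$, both give $|E_t|\ge\ell^2+2$.

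The construction is symmetric under exchanging $(\x,p,\cU_t,\zeta_i,w_i,d_i)$ with $(\y,q,\cV_t,1/\zeta_i,1/w_i,w_id_i)$. We may therefore assume that $E_t$ is steep, so that $w_i(\zeta_i^t)^2\ge K^{20}$ on $E_t$. Define a linear map into $\reals^{E_t}$ by
\[
A(\x,\y)_i=(x_i+y_i/w_i)/\zeta_i^t.
\]
It satisfies $\norm{A(\x,\y)}_\infty\le K_0(\norm{\x}+\norm{\y})$. The sum over $i$ in \eqref{eq:extend} is at least
\begin{align}
\tfrac14K^{20}\norm{\tau}_\infty^2,\qquad\text{where }\tau=A(\bar\bu-\bd,\bar\bv). \label{eq:penalty}
\end{align}

\emph{Step 2: discarding a few coordinates.} Let $W\subseteq\reals^{E_t}$ be spanned by $A(\bd,0)$ and by the vectors $A(\x,0)$ and $A(0,\y)$ of the $t-1$ new records. Then $\dim W\le2t-1$. Take a matrix whose columns form a basis of $W$, and let $J_t\subseteq E_t$ index $\dim W$ of its rows with the largest absolute determinant. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Hence
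\begin{align}
\norm{\omega}_\infty\le\sum\nolimits_{j\in J_t}|\omega_j|\qquad\text{for all }\omega\in W. \label{eq:rank}
\end{align}
(If $W=\{0\}$, take $J_t=\emptyset$.) At most $\sum_{t\le\ell}(2t-1)=\ell^2$ coordinates are ever discarded. So $F_t$ meets each of $E_1,\dots,E_t$, and the sets $\cU_t$ and $\cV_t$ are nonempty.

\emph{Step 3: answering the query.} Let $\cP$ be the convex hull of the points $(\x,p)$ of all current records and of the \emph{virtual} points $(\bu+\be,-\gamma_t)$ with $\bu\in\cU_t$ and $\norm{\be}\le\varrho$. Define $\cQ$ likewise from the points $(\y,q)$ and $(\bv+\be',-\gamma_t)$. For generators $(\x,p)$ of $\cP$ and $(\y',q')$ of $\cQ$, call $p+q'-\inn{\x}{\y'}$ their \emph{gap}.
\begin{itemize}
\item If both come from records, the gap is nonnegative.
\item If exactly one is virtual, the gap is at least $\gamma_{t-1}-\gamma_t=1$, by \eqref{eq:inv} at time $t-1$. If the other one is old, \eqref{eq:old} improves this to $1+\frac12K_0^3\norm{\x}$ or $1+\frac12K_0^3\norm{\y'}$, respectively.
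\item If both are virtual, then $\inn{\bu}{\bv}\le nK^2$, and each of the three terms involving $\be$ or $\be'$ is at most $1$. The gap is at least $-(2\ell+nK^2+3)\ge2-K^4$.
\end{itemize}
Write $(\bar\bu,\bar p)\in\cP$ and $(\bar\bv,\bar q)\in\cQ$ as finite convex combinations of generators. Let $\lambda$ and $\nu$ be the total weights of the virtual points in the two combinations. Let $X$ be the weighted sum of the norms $\norm{\x}$ of the old points in the first, and let $Y$ be that of the norms $\norm{\y}$ in the second. The number $\Delta=\bar p+\bar q-\inn{\bar\bu}{\bar\bv}$ is the average of the gaps under the product weights. Therefore
\begin{align}
\Delta\ge\lambda+\nu+\tfrac12K_0^3(\nu X+\lambda Y)-K^4\lambda\nu\ge-K^4. \label{eq:Delta}
\end{align}

We verify \eqref{eq:extend}, which is clear if $\Delta\ge0$. If $\Delta<0$, then \eqref{eq:Delta} gives $\lambda\nu>0$, $\lambda>K^{-4}$, and $X,Y\le2K^4/K_0^3\le\varrho$. Split $\tau=\omega+\beta+\varepsilon$ by linearity of $A$, as follows.
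\begin{itemize}
\item $\omega\in W$ is the contribution of $-\bd$ and of the new records.
\item $\beta$ is the contribution of the vectors $\bu\in\cU_t$ and $\bv\in\cV_t$. It is nonnegative and vanishes on $J_t$. Each $\bu$ has an entry $u_i\ge\zeta_i^t/K$ with $i\in E_t$. So $\sum_i\beta_i\ge\lambda/K$, and $\norm{\beta}_\infty\ge K^{-5}/n\ge K^{-6}$.
\item $\varepsilon$ is the contribution of the old records and of the vectors $\be,\be'$. It satisfies $\norm{\varepsilon}_\infty\le K_0(X+Y+2\varrho)\le4/K_0\le4K^{-11}$.
\end{itemize}
Put $\delta=\norm{\omega+\beta}_\infty$. On $J_t$ we have $|\omega_j|\le\delta$, so \eqref{eq:rank} gives $\norm{\omega}_\infty\le(2\ell-1)\delta$. Hence $\norm{\beta}_\infty\le2\ell\delta\le K\delta$. It follows that $\delta\ge K^{-7}$ and $\norm{\tau}_\infty\ge\frac12K^{-7}$. The quantity in \eqref{eq:penalty} is thus at least $K^6/16\ge K^4\ge-\Delta$, which proves \eqref{eq:extend}.

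We answer with the record from Lemma~\ref{lem:extend}. Its inequalities against the earlier records show that we still have a transcript. Its inequalities against the virtual points, maximized over $\be$ and $\be'$, are exactly \eqref{eq:inv}. The earlier records still satisfy \eqref{eq:inv}, because $\cU_t$, $\cV_t$ and $\gamma_t$ have decreased.

\emph{Step 4: ending the phase.} We need disjoint sets $H_1,H_2\subseteq F_\ell$, each of size at most $k$ and each meeting every $E_t$. In case (b) the sets $E_t$ are nested, and two distinct elements of $E_\ell\cap F_\ell$ will do.

In case (a), $\ell^2$ and $k$ are both at most $|F|/8$. So for any set $H$ with $|H|\le k$, each $E_t$ contains at least a quarter of $F_\ell\setminus H$. Then $k$ independent uniform draws from $F_\ell\setminus H$ miss some $E_t$ with probability at most $\ell e^{-k/4}\le1/2$. Take $H=\emptyset$ to obtain $H_1$, and $H=H_1$ to obtain $H_2$.

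Put $u_i=\zeta_i^\ell$ on $H_1$ and $v_i=1/\zeta_i^\ell$ on $H_2$, with all other entries zero. Then $\bu\in\cU_\ell$, $\bv\in\cV_\ell$, and $(\bu,\bv)$ is complementary. Since $\varrho\max\{\norm{\bu},\norm{\bv}\}+\varrho^2\le1=\gamma_\ell$, the invariant \eqref{eq:inv} gives clearance $\varrho$ at $(\bu,\bv)$. Undoing the normalization, which had $\alpha=K_0^3/\rho$, proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Use either case (a) of Lemma~\ref{lem:phase} with $\ell=\lfloor\Lambda/8\rfloor$, or case (b) with $\ell=\lfloor\frac14\ln n\rfloor$. For large $n$ both are admissible and satisfy $\ell\le\Lambda/8$. Put $r=\lfloor n/(4k)\rfloor$, $\rho=K_0^{-5r}$ and $\sigma=1/\chi$. Since $n\le e^{\Lambda/2}$ and $11^\ell\le e^{0.3\Lambda}$,
\[
\ln(1/\rho)\le\tfrac54\,n\,11^\ell\ln n\le\Lambda e^{0.8\Lambda}\le e^\Lambda-\ln20
\]
for large $n$. Thus $\sigma\le\rho/20$.

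Consider a method that takes fewer than $r\ell$ steps. Before its queries, insert the query $\bth=\bc=0$, and announce the point returned as $\ba$. Add dummy queries at the end to reach $r\ell$ in total. Translate each query into a regular one by Lemma~\ref{lem:smooth}, and answer it by Lemma~\ref{lem:phase}. Translate the answer back, subtracting the function value at $\ba$.

We start from the empty transcript, which has clearance $1$ at the origin, and run $r$ phases. They use at most $2kr\le n/2$ coordinates, so the lemma applies each time. At the end the transcript has clearance $\rho$ at a complementary pair $\z^0$ whose nonzero entries lie in $[\rho,1/n]$.

Pick $j$ with $x_j^0=y_j^0=0$, and apply Lemma~\ref{lem:complete} to the two complementary pairs
\[
\hat\z^+=\z^0+\tfrac\rho2(\be_j,0),\qquad\hat\z^-=\z^0+\tfrac\rho2(0,\be_j).
\]
This gives functions $h^\pm=(\psi^\pm)^\sigma$, which are $(1/\chi)$-strongly convex and $\chi$-smooth. The first answer says that $\nabla h^\pm(\ba)=0$, so $D_{h^\pm}(\cdot,\ba)=h^\pm-h^\pm(\ba)$. Steps are unique, so both problems give exactly the answers that the method received. Their solution pairs are $\hat\z^\pm$, so both lie in $\mathcal H(n,\chi)$.

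The two projections have different supports and are at distance $\rho/2\ge10/\chi$. The method therefore fails on one of them. Finally, $r\ell=\Omega(n\Lambda/\ln\Lambda)$ in case (a), and $r\ell=\Omega(n\ln n)$ in case (b). \qed

\subsection{Proof of Theorem~\ref{thm:iso}}
Suppose that a transcript has clearance $\rho$ at $(a_1\be_1,a_2\be_2)$. We claim that any regular isotropic query can be answered so that the clearance is $\rho/16$ at a pair of the same form, in which $a_1$ or $a_2$ has moved by $\rho/2$.

By exchanging the roles of $\x$ and $\y$ and the first two coordinates, we may assume that the common weight satisfies $w\ge1$. Normalize by \eqref{eq:normalize} to clearance $1$ at the origin. By \eqref{eq:clear}, the clearance is at least $1/2$ at both pairs $(\pm\frac12\be_1,0)$. Choose the one whose first entry is farther from $d_1$, and move it to the origin. Now $|d_1|\ge1/2$.

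Put $\varrho=1/16$. Define $\cP,\cQ,\lambda,\nu,X,Y,\Delta$ as in Step 3 of the proof of Lemma~\ref{lem:phase}. This time all records count as old, and the virtual points are $(\be,-\varrho^2)$ with $\norm{\be}\le\varrho$. Averaging the gaps gives
\[
\Delta\ge\tfrac14(\nu X+\lambda Y)-3\varrho^2\lambda\nu.
\]
If $\Delta<0$, then $X,Y\le12\varrho^2$, so $\norm{\bar\bu},\norm{\bar\bv}\le\varrho+12\varrho^2\le1/8$. The term $i=1$ in \eqref{eq:extend} is then at least $1/64\ge3\varrho^2\ge-\Delta$. Lemma~\ref{lem:extend} gives a record with clearance $\varrho$, which proves the claim.

Let $T=\lfloor\log_{16}(\chi/20)\rfloor$, and consider a method with fewer than $T$ steps. Proceed as in the proof of Theorem~\ref{thm:lower}, starting from the empty transcript and the pair $(2\be_1,2\be_2)$. After $T$ queries the clearance is $\rho=16^{-T}\ge20/\chi$, at a pair $\z^0$ with $|a_1-2|,|a_2-2|\le8/15$. Apply Lemma~\ref{lem:complete} with $\sigma=1/\chi$ to $\z^0\pm\frac\rho2(\be_1,0)$. This gives two problems in $\mathcal H(n,\chi)$ with the same answers, whose projections are at distance $\rho>2/\chi$. \qed

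\subsection{Proof of Corollary~\ref{cor}}
Convexity of $Lh_b-f_b$ gives $f(\x^{t+1})\le f(\x^t)-\cG_b(\x^t)$ for the selected block. Averaging over $b$ and summing over $t$ proves (i).

Up to a constant, the function minimized in \eqref{eq:gap} is $LD_{h_b}(\bu,\ba)$, where $\ba=\nabla h_b^*(\nabla h_b(\x_b)-\nabla_bf(\x)/L)$. The point $\ba$ costs one step on $D_{h_b}(\cdot,\x_b)$ with $\bth=0$. Apply Theorem~\ref{thm:exact}(iii) with the previous pattern of the block as the guess, and sum over the iterations. \qed

\end{document}
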